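\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{th0}{Theorem 0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{The Marriage Problem and Revealed Preference without Transitivity or Continuity: Duality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a symmetric marriage market, stability is dual to the weak axiom of revealed preference, and the dual consumer has preferences that are complete but need not be transitive. This paper shows that convexity of such preferences cannot be tested by any algorithm. With eleven or more goods, it is undecidable whether a finite list of prices and quantities is rationalized by a complete, strictly convex and monotone preference, when neither transitivity nor continuity is required. The number of observations and the chosen bundles can be fixed in advance. There is also a finite dataset that is rationalized by such a preference, but by no computable one. The case of continuous preferences is not settled here.
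\end{abstract}

{\footnotesize\noindent \textbf{JEL codes}: primary D11, secondary C63, C78.

\noindent Keywords: revealed preference, nontransitive consumer, stable matching, undecidability.}

\section{Introduction}

Ekeland and Galichon (2013) showed that Afriat's theorem is a second welfare theorem for the housing market of Shapley and Scarf (1974). They ended by asking what is left of this connection when both sides of the market have preferences. Their question brings together two old problems.

\begin{itemize}
\item The marriage problem of Gale and Shapley (1962) asks for a matching that no man and woman would jointly abandon. Only pairs can object, whereas trading cycles of every length matter in the housing market.

\item The theory of the nontransitive consumer, due to Sonnenschein (1971) and Shafer (1974), keeps completeness and convexity of preferences and gives up transitivity. Its revealed preference problem is to recognize the finite datasets that such a consumer could generate.
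\end{itemize}

Afriat's theorem has two parts. The first says that data without cycles can be rationalized. The second says that the rationalization can be taken convex, so that convexity adds nothing to the test. The first part has an easy analogue for marriage: stability corresponds to Samuelson's weak axiom, which is equivalent to rationalization by a complete relation.

We show that no effective criterion can replace the second part. \emph{With eleven or more goods, no algorithm decides whether a finite dataset is rationalized by a complete, strictly convex and monotone preference}, where the preference need not be transitive or continuous. Budgets are linear, and all prices and quantities are positive rational numbers. If transitivity is added, the test is the strong axiom. If only completeness is kept, it is the weak axiom. The problem between these two is equivalent to the complement of the halting problem.

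The reason is that convexity carries revealed preference from observed to unobserved bundles. Suppose that each term of a sequence of bundles is strictly preferred to some point between its two neighbors. If the first term is preferred to the second, then the second must be preferred to the third, and so on. Finitely many observations can impose this pattern on infinitely many bundles, and we make the sequence follow an arbitrary computation. The harder task is to show that nothing else can go wrong, by constructing a preference on the whole consumption set when the computation does not halt.

The construction also yields a finite dataset that has strictly convex rationalizations, none of which is computable. This contrasts with Echenique, Golovin and Wierman (2011), who show that computational constraints add no empirical content to utility maximization. Our rationalizing preferences are discontinuous, so the results do not cover Shafer's model with its continuity axiom.

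\bigskip

The weak axiom goes back to Samuelson (1938), and its demand theory to Kihlstrom, Mas-Colell and Sonnenschein (1976) and Kim and Richter (1986). For finite data, John (2001) characterized rationalization by a \emph{concave} skew-symmetric preference function through linear inequalities. Aguiar, Hjertstrand, Serrano and Evren (2025) treated the model without convexity, and showed that convexity restricts the data further. Tests of other models can be hard while remaining decidable: Echenique (2014) proves NP-completeness for separability with nine goods. Our proof borrows John's minimax construction, the cyclic polytopes of Gale (1963), and the arithmetic coding of machines of Minsky (1967) and Conway (1972). Quartz, Shevchenko, De Sterck and Liu (2026) recently proved undecidability of a reachability problem on the projective line. Our construction also moves points along lines, but does not use their theorem.

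\bigskip

Section 2 sets out the duality and states the results. Section 3 proves them, and Section 4 discusses their limits.

\section{Revealed preference and the marriage problem}

\subsection{Rationalization without transitivity}

A \emph{dataset} is a list $(p_i,x_i)$, $i=1,\dots,n$, of prices and bundles in $\mathbb{Q}^L_{++}$. Put $R_{ij}=p_i\cdot(x_j-x_i)$. A \emph{preference} is a complete binary relation $\succeq$ on $\R^L_+$, and $x\succ y$ means that $y\succeq x$ fails. A preference is
\begin{itemize}
\item \emph{convex} if all the sets $\{x:x\succeq y\}$ and $\{x:x\succ y\}$ are convex;
\item \emph{strictly convex} if $x\succeq y$, $x'\succeq y$ and $x\neq x'$ imply $\theta x+(1-\theta)x'\succ y$ for $0<\theta<1$;
\item \emph{monotone} if $x\geq x'$, $x\neq x'$ and $x'\succeq y$ imply $x\succ y$.
\end{itemize}
It \emph{rationalizes} the data if, for every $i$,
\begin{equation}
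p_i\cdot y\leq p_i\cdot x_i\text{ and }y\neq x_i\quad\text{imply}\quad x_i\succ y. \label{rat}
\end{equation}
A strictly convex preference is convex. For such a preference, (\ref{rat}) is equivalent to requiring $x_i\succeq y$ for all affordable $y$, as one sees from the midpoint of $x_i$ and $y$.

The \emph{weak axiom} forbids $R_{ij}\leq0$ and $R_{ji}\leq0$ with $x_i\neq x_j$. The \emph{strong axiom} forbids such cycles of any length. We recall two known results for comparison.

\begin{th0}
(i) (Afriat 1967; Matzkin and Richter 1991.) A transitive preference rationalizes the data if and only if the strong axiom holds. It can then be taken continuous, strictly convex and monotone.

(ii) (John 2001.) There is a continuous skew-symmetric function $\varphi$, concave and strictly increasing in its first argument, with $\varphi(x_i,y)\geq0$ whenever $p_i\cdot y\leq p_i\cdot x_i$, if and only if there are weights $\lambda_i>0$ such that
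\begin{equation}
\lambda_iR_{ij}+\lambda_jR_{ji}\geq0\quad\text{for all }i,j. \tag{JOHN}
\end{equation}
\end{th0}

\subsection{A dual interpretation of stability}

Consider $n$ married couples. Both members of couple $i$ have characteristics $x_i$, and both bear the cost $p_i\cdot z$ from a partner with characteristics $z$. This likeness of spouses is what makes the market symmetric. Man $i$ and woman $j$ \emph{block} if $R_{ij}<0$ and $R_{ji}<0$, and the matching is \emph{stable} if no pair blocks.

\bigskip

\textbf{Assumption A.} \emph{$R_{ij}\neq0$ whenever $x_i\neq x_j$.}

\bigskip

Read $z\succeq x$ as saying that a person with characteristics $x$ may claim a partner with characteristics $z$. Completeness says that, of any two types, at least one may claim the other. We say that $\succeq$ \emph{supports} the matching if every $z\neq x_i$ that a member of couple $i$ may claim costs that person strictly more than $x_i$. This is the contrapositive of (\ref{rat}). In the housing market, one may claim what one can afford, and the relation is transitive because it comes from prices.

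\begin{proposition}
Under Assumption A, the following are equivalent: (i) the matching is stable; (ii) the data satisfy the weak axiom; (iii) some complete relation supports the matching.
\end{proposition}

\begin{proof}
Under Assumption A, a violation of the weak axiom is exactly a blocking pair. The strict comparisons required by (\ref{rat}) form an asymmetric relation if and only if the weak axiom holds. In that case, declare all remaining pairs indifferent.
\end{proof}

Condition (JOHN) also has a dual reading. When the costs of couple $i$ are weighted by $\lambda_i$, no pair can block even with side payments. This is the no-trade stability of Echenique and Galichon (2017). The table collects these correspondences. Its last row is the subject of this paper.

\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Consumer & Market & Test\\ \hline\hline
transitive, convex or not & no trading cycle & strong axiom\\ \hline
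complete & stable matching & weak axiom\\ \hline
concave function $\varphi$ & stable with side payments & (JOHN)\\ \hline
complete and convex & supported by convex claims & undecidable ($L\geq11$)\\ \hline
\end{tabular}
\end{center}

\subsection{Undecidability of convex rationalization}

We write $\N=\{0,1,2,\dots\}$. Recall that a preference need not be transitive or continuous.

\begin{theorem}\label{main}
Let $L\geq11$ and let $H\subset\N$ be recursively enumerable. There are fixed bundles $x_1,\dots,x_n$, and an algorithm that assigns prices $p_1,\dots,p_n$ to each $N\in\N$, such that the resulting dataset $D_N$ has the following properties.

(i) It satisfies Assumption A, the weak axiom, and (JOHN) with all weights equal to one.

(ii) If $N\in H$, no convex preference rationalizes it.

(iii) If $N\notin H$, a strictly convex and monotone preference rationalizes it.
\end{theorem}

\begin{corollary}
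For each $L\geq11$, it is undecidable whether a dataset is rationalized by a convex preference. More precisely, the problem is $\Pi^0_1$-complete. The same holds for strictly convex and monotone preferences, and for the question whether a stable matching of a symmetric market is supported by a complete convex relation.
\end{corollary}

\begin{proof}
For hardness, let $H$ be the halting set in Theorem \ref{main}. For membership in $\Pi^0_1$, note that each instance of each axiom involves finitely many bundles. By compactness of $\{0,1\}^{\R^L_+\times\R^L_+}$, no rationalization exists if and only if some finite set of bundles carries no relation satisfying the instances that lie within that set. For each size, the existence of such a set is a first-order sentence about the real field, which is decidable by Tarski (1951). Hence the datasets without a rationalization are recursively enumerable.
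\end{proof}

Call a preference \emph{computable} if some algorithm decides whether $x\succeq y$ for rational bundles $x$ and $y$.

\begin{theorem}\label{uncomp}
For each $L\geq11$ there is a dataset that is rationalized by a strictly convex and monotone preference, but by no computable convex preference.
\end{theorem}

\section{Datasets that compute}

We first turn certain finite structures into datasets. We then give one lemma that draws consequences from convexity and one that constructs preferences. Finally we apply both to a structure that iterates an arithmetic map.

\subsection{Schemes and their datasets}

For a finite set $V$ and $F\subset V$, let $\Delta(F)\subset\R^V$ be the set of probability vectors supported on $F$. Elements of $V$ are identified with unit vectors.

\begin{definition}[Scheme]
A scheme consists of a finite set $V$ of \emph{vertices}, a rational skew-symmetric bilinear form $\omega$ on $\R^V$, and the following structure. The set $V$ is divided into two \emph{sides} $X$ and $Y$, and each side is divided into pairs called \emph{ports}. Each port has a nonempty list of \emph{menus}, a menu being a union of one to four ports of the other side. The menus of a vertex are those of its port. We require:

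(S1) a port $\pi$ lies in some menu of $\pi'$ if and only if $\pi'$ lies in some menu of $\pi$;

(S2) $\omega(a,b)\neq0$ whenever $b$ belongs to a menu of $a$.
\end{definition}

Fix $L\geq11$. Number the vertices $1,2,\dots$ so that each port consists of two consecutive integers. Define a linear map $\Gamma:\R^V\to\R^L$ by its values on the vertices,
\[
\Gamma b=\frac{(1,b,b^2,\dots,b^{L-1})}{1+b+\dots+b^{L-1}},
\]
and let $\Pi=\Gamma(\Delta(V))$. The coordinates of each point of $\Pi$ sum to one.

There will be one observation for each pair $o=(a,F)$, where $a$ is a vertex and $F$ is one of its menus. The polynomial $(b-a)^2\prod_{l\in F}(b-l)$ in $b$ has degree at most $10$. It vanishes on $F\cup\{a\}$ and is positive at every other integer, because $F$ is a union of consecutive pairs. Its coefficients therefore define a linear form $q_o$ on $\R^L$ with $q_o(\Gamma b)=0$ for $b\in F\cup\{a\}$ and $q_o(\Gamma b)>0$ otherwise. So
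\[
\Pi_o=\Gamma(\Delta(F\cup\{a\}))
\]
is a face of $\Pi$. Its at most nine vertices are linearly independent (Vandermonde), and each of its points has a unique preimage in $\Delta(V)$.

Choose a rational linear form $\ell_o$ with $\ell_o(\Gamma b)=\omega(a,b)$ for $b\in F\cup\{a\}$. Choose an integer $M>0$ such that, for all $o$,
\[
(\ell_o-Mq_o)(\Gamma b)<\min\{0,\omega(a,b)\}\quad\text{for }b\notin F\cup\{a\}.
\]
For $c=1,2$ put
\[
p_o^c=K\mathbf{1}-\ell_o+cMq_o,\qquad g_o^c(z)=K-p_o^c\cdot z,
\]
where the integer $K$ makes every $p_o^c$ strictly positive. On $\Pi$ we have $g_o^c=\ell_o-cMq_o$. Hence, for $u\in\Delta(V)$,
\begin{equation}
g_o^c(\Gamma u)\leq\omega(a,u),\quad\text{with equality if }u\in\Delta(F\cup\{a\}). \label{dom}
\end{equation}

The \emph{dataset of the scheme} has prices $p_o^2$ and chosen bundle $\Gamma a$ in observation $o=(a,F)$. The budget set is $\{g_o^2\geq0\}$. The vectors $p_o^1$ are only auxiliary. The dataset can be computed from the scheme, and its bundles do not depend on $\omega$.

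For observations $o,o'$ with vertices $a,a'$ we have
\[
R_{oo'}=-g_o^2(\Gamma a')\geq-\omega(a,a').
\]
Thus $R_{oo'}+R_{o'o}\geq0$. Also $R_{oo'}\neq0$ if $a\neq a'$, by (S2) and the choice of $M$. So \emph{the dataset of every scheme has property (i) of Theorem \ref{main}}.

\bigskip

For $u,u'\in\Delta(V)$ we abbreviate $\Gamma u\succeq\Gamma u'$ to $u\succeq u'$. Say that $u$ and $u'$ are \emph{opposite at the port $\pi$} if both lie in $\Delta(F)$ for one menu $F$ of $\pi$, and the restrictions of $\omega(\cdot,u)$ and $\omega(\cdot,u')$ to $\R^\pi$ are negative multiples of each other.

\begin{lemma}\label{mirror}
Let a convex preference rationalize the dataset of a scheme.

(i) If $F$ is a menu of the vertex $a$, $u\in\Delta(F)$ and $\omega(a,u)=0$, then $a\succ u$.

(ii) If $u$ and $u'$ are opposite at $\pi$ and $v\in\Delta(\pi)$, then $u\succeq v$ implies $v\succ u'$.
\end{lemma}

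\begin{proof}
In (i), $\Gamma u$ is affordable by (\ref{dom}) and differs from $\Gamma a$. In (ii), some convex combination $\bar u$ of $u$ and $u'$ satisfies $\omega(a,\bar u)=0$ for both vertices $a$ of $\pi$. By (i) and convexity, $v\succ\bar u$. If both $u\succeq v$ and $u'\succeq v$ held, convexity would give $\bar u\succeq v$.
\end{proof}

\subsection{From rulings to preferences}

Say that $x\in\Delta(X)$ and $y\in\Delta(Y)$ are \emph{linked} if each vertex in the support of either one has a menu containing the support of the other. A \emph{tie} is a linked pair with $\omega(x,y)=0$. The next definition describes a consistent way of awarding some ties to $x$ and the others to $y$.

\begin{definition}[Ruling]
A ruling is a set $U$ of ties with the following properties, where $U_y=\{x:(x,y)\in U\}$.

(U1) $U_y\cap\Delta(F)$ is convex for every $y\in\Delta(Y)$ and every menu $F\subset X$.

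(U2) Suppose that $(x,y'')\in U$, that $y''$ lies strictly between $y,y'\in\Delta(Y)$, and that $\omega(x,y)=\omega(x,y')=0$. Then $(x,y)\in U$ or $(x,y')\in U$.

(U3) If $F$ is a menu of the vertex $a\in X$, $y\in\Delta(F)$ and $\omega(a,y)=0$, then $(a,y)\in U$. For every vertex $b\in Y$, the set $U_b$ is empty.
\end{definition}

\begin{lemma}\label{ext}
If a scheme has a ruling, its dataset is rationalized by a strictly convex and monotone preference.
\end{lemma}

\begin{proof}
We build a concave preference function and then break its indifferences.

\medskip
\emph{Step 1: the preference function.} Let $w,w'$ range over probability distributions on the pairs $(o,c)$. Write $g_w$ for the $w$-average of the $g_o^c$, and $\bar w\in\Delta(V)$ for the induced distribution of the vertex of $o$. Define
\[
\varphi(z,z')=\max_w\min_{w'}\left\{g_w(z')-g_{w'}(z)-\omega(\bar w,\bar w')\right\}.
\]
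By the minimax theorem, the maximum and minimum can be exchanged. It follows that $\varphi$ is skew-symmetric. It also follows that $\varphi(\cdot,z')$ is a minimum of affine functions with strictly positive gradients, so it is concave and strictly increasing.

If $\bar w=u$, then (\ref{dom}) gives $-g_{w'}(\Gamma u)\geq\omega(u,\bar w')$ for all $w'$. Therefore
\begin{equation}
\varphi(\Gamma u,z)\geq g_w(z)\quad\text{whenever }\bar w=u. \label{low}
\end{equation}
If $x$ and $y$ are linked, we can choose $w$ with $\bar w=x$ using only menus that contain the support of $y$. Then (\ref{dom}) and (\ref{low}) give $\varphi(\Gamma x,\Gamma y)\geq\omega(x,y)$. Exchanging the roles of $x$ and $y$,
\begin{equation}
\varphi(\Gamma x,\Gamma y)=\omega(x,y)\quad\text{for linked }x,y. \label{eq}
\end{equation}

\medskip
\emph{Step 2: an auxiliary order.} For $z\in\Pi$, let $\Phi(z)$ be the smallest face of $\Pi$ containing $z$. Call a face or a bundle \emph{pure} if it is contained in $\Gamma(\Delta(F))$ for some menu $F$. A pure bundle belongs to a definite side. By (S1), $\Gamma a$ is pure for every vertex $a$.

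Call $z$ \emph{special, with apex $a$}, if
\[
z=\Gamma(\theta a+(1-\theta)u),\qquad 0<\theta<1,\quad u\in\Delta(F),\quad\omega(a,u)=0,
\]
for some menu $F$ of $a$. Such a bundle is not pure. By (S2), the support of $u$ has at least two vertices. So $a$ is the only vertex of the simplex $\Phi(z)$ that is alone on its side, and $\Phi(z)$ determines the apex.

List the faces of $\Pi$ so that each comes after its proper faces and all pure faces come first. To each face attach a lexicographic order on $\R^L$, given by an ordered basis of linear forms. If the face is $\Phi(z)$ for a special $z$, take the first form to equal the barycentric weight of the apex on that face.

Define a strict total order $\rhd$ on $\R^L_+$ as follows. A bundle nearer to $\Pi$ ranks higher. Bundles at the same positive distance from $\Pi$ are ranked by a fixed lexicographic order. Within $\Pi$, a bundle whose face $\Phi(z)$ comes later ranks higher, and bundles with the same face are ranked by the order attached to it. Then
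\begin{equation}
z\unrhd y,\ z'\unrhd y,\ z\neq z'\quad\text{imply}\quad z''\rhd y \label{star}
\end{equation}
for every $z''$ strictly between $z$ and $z'$. Indeed, if $y\notin\Pi$, convexity of the distance shows that either $z''$ is nearer to $\Pi$ than $y$, or all four distances are equal. If $y\in\Pi$, then $\Phi(z'')$ contains $\Phi(z)$ and $\Phi(z')$, so either it comes after $\Phi(y)$, or all four faces are equal. In both cases of equality a single lexicographic order decides, and such an order satisfies (\ref{star}).

\medskip
\emph{Step 3: the preference.} Let $z\succ z'$ whenever $\varphi(z,z')>0$. For distinct bundles with $\varphi(z,z')=0$, choose the strictly preferred one by the following rules.

(a) If they are pure bundles $\Gamma x,\Gamma y$ with $x\in\Delta(X)$ and $y\in\Delta(Y)$, then $\Gamma x$ wins if $(x,y)\in U$, and $\Gamma y$ wins otherwise.

(b) If one is special with apex $a$ and the other is $\Gamma a$, then $\Gamma a$ wins.

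(c) In every other case, the one that ranks higher under $\rhd$ wins.

\noindent Let $z\succeq z'$ mean $z\succ z'$ or $z=z'$. This relation is complete. It is monotone because $\varphi$ is strictly increasing in its first argument.

\medskip
\emph{Step 4: it rationalizes the data.} Let $z\neq\Gamma a$ be affordable in observation $o=(a,F)$. By (\ref{low}),
\[
\varphi(\Gamma a,z)\geq\max\{g_o^1(z),g_o^2(z)\}\geq0.
\]
Suppose that $\varphi(\Gamma a,z)=0$. If $z\notin\Pi$, then $\Gamma a$ wins by (c). If $z\in\Pi$, then $g_o^1(z)=g_o^2(z)+Mq_o(z)$ is a sum of two nonnegative terms, and both must vanish. Thus $z\in\Pi_o$, and by (\ref{dom}) we have $z=\Gamma(\theta a+(1-\theta)u)$ with $\theta<1$, $u\in\Delta(F)$ and $\omega(a,u)=0$. If $\theta>0$, then $\Gamma a$ wins by (b). If $\theta=0$, it wins by (a) and (U3).

\medskip
\emph{Step 5: it is strictly convex.} Let $z\succeq y$ and $z'\succeq y$, with $z\neq z'$, and let $z''$ lie strictly between $z$ and $z'$. By concavity, either $\varphi(z'',y)>0$ and we are done, or
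\[
\varphi(z,y)=\varphi(z',y)=\varphi(z'',y)=0.
\]
Assume the latter. If $y$ is neither pure nor special, only rule (c) applies, and (\ref{star}) gives $z''\succ y$.

Suppose that $y$ is special with apex $a$. It suffices to show $z''\rhd y$. This follows from (\ref{star}) unless one endpoint, say $z'$, is $\Gamma a$. In that case $z\unrhd y$. Either $\Phi(z'')$ comes after $\Phi(y)$, or $\Phi(z'')=\Phi(z)=\Phi(y)$. In the second case the weight of $a$ is larger in $z''$ than in $z$, and at least as large in $z$ as in $y$. So $z''\rhd y$ in both cases.

Suppose finally that $y$ is pure. Then $z,z'\in\Pi$, by rule (c).

If $z''$ is not pure, then $z''\rhd y$. So $z''\succ y$ unless $y=\Gamma a$ and $z''$ is special with apex $a$, for some observation $o=(a,F)$. But then $g_o^2(z'')=0$, while $g_o^2(z)\leq0$ and $g_o^2(z')\leq0$ by (\ref{low}). Both values must be zero, so $z$ and $z'$ are affordable. One of them differs from $\Gamma a$, contrary to Step 4.

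If $z''$ is pure, then $z,z',z''$ lie in one face $\Gamma(\Delta(F))$, and we write them as $\Gamma u,\Gamma u',\Gamma u''$. Write $y=\Gamma v$. If $v$ is on the same side as $F$, apply (\ref{star}). If $v\in\Delta(Y)$ and $F\subset X$, apply (U1). If $v\in\Delta(X)$ and $F\subset Y$, we must show $(v,u'')\notin U$. Otherwise $v$ is linked with $u''$, hence with $u$ and $u'$. By (\ref{eq}), $\omega(v,u)=\omega(v,u')=0$. Then (U2) gives $y\succ z$ or $y\succ z'$, a contradiction.
\end{proof}

\subsection{A scheme that iterates a map}

Fix integers $m\geq1$, $\alpha_r\geq1$ and $\beta_r\geq0$ for $0\leq r<m$. Define $T:\N\to\N$ by
\begin{equation}
T(ms+r)=\alpha_rs+\beta_r,\qquad s\in\N. \label{T}
\end{equation}
We construct a scheme whose dataset has a convex rationalization exactly when the orbit of $0$ never returns to $0$. It has three kinds of ports. The ports $f$ carry the orbit. The ports $e$ and $h$ generate the integers $s$, and pairs of ports $e$ pass the value $ms+r$ on to $\alpha_rs+\beta_r$.

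Put
\[
\eta=\frac{1}{4\max_r\alpha_r},\qquad\delta=\frac{\eta}{2m},\qquad k=6+\max_r\beta_r.
\]
The index $i$ runs modulo $8$ and the index $j$ modulo $4$. When both occur, $j$ is the residue of $i$. Let $\varepsilon_i=1$ for $i=0,1,2,3$ and $\varepsilon_i=-1$ for $i=4,5,6,7$. The two vertices of each port carry labels in $\R^2$, as follows.

\begin{center}
\begin{tabular}{|l|c|l|l|}
\hline
port & side & labels & menus\\ \hline\hline
$e_{r,i}$ & $X$ & $(1,0),\ (-1,k)$ & $F_{r,i}=h_{r,i-2}\cup h_{r,i}\cup G_j$\\ \hline
$h_{r,i}$ & $Y$ & $(1,-2),\ (-1,k-1)$ & $e_{r,i}\cup e_{r,i+2}$\\ \hline
$f_j$ & $Y$ & $(1,0),\ (0,1)$ & $E_{r,j-1}\cup E_{r',j}$, for all $r,r'$\\ \hline
\end{tabular}
\end{center}
Here $G_j=f_j\cup f_{j+1}$ and $E_{r,j}=e_{r,j}\cup e_{r,j+4}$, with $j\in\{0,1,2,3\}$. Property (S1) is clear.

For a port $\pi$ and $u\in\R^V$, let $\pi[u]\in\R^2$ be the sum of the two labels of $\pi$, weighted by the corresponding coordinates of $u$. For a nonzero vector $v$ in the cone spanned by these labels, let $\pi(v)$ be the point $u\in\Delta(\pi)$ for which $\pi[u]$ is a positive multiple of $v$. For a number $t\geq0$ we write $\pi(t)$ for $\pi((1,t))$. This point exists in every port.

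For $y\in\R^Y$, with $f_j[y]=(\mu,\nu)$ and $f_{j+1}[y]=(\mu',\nu')$, define
\begin{align*}
A_{r,j}(y)&=\Big(\mu+\mu',\ \frac{\nu-r\mu}{m}+\frac{\nu'-\beta_r\mu'}{\alpha_r}\Big),\qquad\kappa_j(y)=\delta\mu-\eta\mu',\\
d_{r,i}(y)&=A_{r,j}(y)+\big(0,\varepsilon_i\kappa_j(y)\big)+h_{r,i}[y]-S\,h_{r,i-2}[y],
\end{align*}
where $S(\mu,\nu)=(\mu,\nu+\mu)$. Let $\omega$ vanish on pairs from the same side, and for $x\in\R^X$, $y\in\R^Y$ let
\[
\omega(x,y)=-\omega(y,x)=\sum_{r,i}(-1)^i\det\big(e_{r,i}[x],\,d_{r,i}(y)\big).
\]

At the vertices of $h_{r,i}$, $f_j$ and $f_{j+1}$, the map $d_{r,i}$ takes the values
\begin{gather*}
(1,-2),\ (-1,k-1);\qquad(1,-r/m+\varepsilon_i\delta),\ (0,1/m);\\
(1,-\beta_r/\alpha_r-\varepsilon_i\eta),\ (0,1/\alpha_r).
\end{gather*}
At the vertices of $h_{r,i-2}$, the map $-d_{r,i}$ takes the values $(1,-1)$ and $(-1,k-2)$. These eight vectors and the labels of $e_{r,i}$ all lie in the open half-plane
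\begin{equation}
\{(\mu,\nu):\nu+(k-3)\mu>0\}, \label{half}
\end{equation}
where parallel vectors are positively proportional. Since $0<m\delta<1$ and $0<\alpha_r\eta<1$, none of the eight is parallel to a label of $e_{r,i}$. So (S2) holds.

For $t=ms+r\in\N$ and $-1\leq\iota\leq1$, put
\[
x_j(t,\iota)=\frac{1+\iota}{2}\,e_{r,j}(s)+\frac{1-\iota}{2}\,e_{r,j+4}(s),\qquad c_j(t)=x_j(t,0).
\]
For $y\in\Delta(G_j)$, with $A_{r,j}(y)=(A_1,A_2)$, we have
\begin{equation}
\omega(x_j(t,\iota),y)=(-1)^j\gamma_s\,\big(A_2-sA_1+\iota\kappa_j(y)\big), \label{rung}
\end{equation}
where $\gamma_s>0$ depends only on $s$. If $y$ lies in a single port $\pi$, with $\pi[y]=(\mu,\nu)$, the last factor equals
\begin{equation}
\frac{\nu-(t-\iota m\delta)\mu}{m}\quad\text{if }\pi=f_j,\qquad
\frac{\nu-(T(t)+\iota\alpha_r\eta)\mu}{\alpha_r}\quad\text{if }\pi=f_{j+1}. \label{ends}
\end{equation}

\begin{lemma}\label{nec}
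Let a convex preference rationalize the dataset of this scheme, and let
\[
Q=\{t\in\N:\ f_j(t)\succ c_j(t)\text{ for all }j\}.
\]
Then $0\in Q$ and $T(Q)\subset Q\setminus\{0\}$.
\end{lemma}

\begin{proof}
We first show by induction on $s\in\N$ that, for all $r$ and $i$,
\begin{equation}
y\in\Delta(h_{r,i}\cup G_j)\text{ and }\omega(e_{r,i}(s),y)=0\quad\text{imply}\quad e_{r,i}(s)\succ y. \label{int}
\end{equation}
The point $e_{r,i}(0)$ is a vertex, so the case $s=0$ is Lemma \ref{mirror}(i). Assume the claim for $s$. It gives $e_{r,i-2}(s)\succ h_{r,i-2}(s)$. Since $\det((1,s+1),Sv)=\det((1,s),v)$, the points $e_{r,i-2}(s)$ and $e_{r,i}(s+1)$ are opposite at $h_{r,i-2}$. Lemma \ref{mirror}(ii) gives $h_{r,i-2}(s)\succ e_{r,i}(s+1)$.

Now let $y$ satisfy the hypothesis of (\ref{int}) for $s+1$. By (\ref{half}), $d_{r,i}(y)$ is a positive multiple of $(1,s+1)$, while $d_{r,i}(h_{r,i-2}(s))$ is a negative multiple. So $h_{r,i-2}(s)$ and $y$ are opposite at $e_{r,i}$, and $e_{r,i}(s+1)\succ y$. This proves (\ref{int}).

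The point $f_j(0)$ is a vertex, so $0\in Q$ by (\ref{ends}) and Lemma \ref{mirror}(i). Let $t=ms+r\in Q$ and $t'=T(t)$. Along the segment from $f_j(t)$ to $f_{j+1}(t')$, the vector $A_{r,j}$ is a multiple of $(1,s)$, and $\kappa_j$ changes sign. Let $y^*$ be the point where $\kappa_j$ vanishes. By (\ref{int}), both $e_{r,j}(s)$ and $e_{r,j+4}(s)$ are strictly preferred to $y^*$. Hence $c_j(t)\succ y^*$. The two ends of the segment therefore cannot both be weakly preferred to $c_j(t)$. Since $t\in Q$,
\[
c_j(t)\succ f_{j+1}(t').
\]
By (\ref{ends}) and Lemma \ref{mirror}(i), this excludes $t'=0$. By (\ref{rung}) and (\ref{ends}), $c_j(t)$ and $c_{j+1}(t')$ are opposite at $f_{j+1}$. So $f_{j+1}(t')\succ c_{j+1}(t')$. As $j$ was arbitrary, $t'\in Q$.
\end{proof}

\begin{lemma}\label{suf}
If some $Q\subset\N$ satisfies $0\in Q$ and $T(Q)\subset Q\setminus\{0\}$, the scheme has a ruling.
\end{lemma}

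\begin{proof}
Let $U$ consist of the pairs $(x,y)$ of the following two kinds.

\medskip
\emph{First kind.} Here $x\in\Delta(e_{r,i})$, $y\in\Delta(F_{r,i})$ and $d_{r,i}(y)=\sigma\,e_{r,i}[x]$ for a real number $\sigma$. If $x$ is a vertex, $\sigma$ is unrestricted. If $x=e_{r,i}(s)$ for an integer $s\geq1$, we require $\sigma\geq0$. For every other $x$ we require $\sigma\leq0$.

\emph{Second kind.} Here $x=x_j(t,\iota)$ with $t\in\N$ and $|\iota|<1$, $y\in\Delta(G_j)$, and $\omega(x,y)=0$. If $\iota=0$ and $t\in Q$, we require $\kappa_j(y)\leq0$. Otherwise we require $\kappa_j(y)\geq0$.

\medskip
All these pairs are ties. For fixed $x$, the points $y$ awarded to $x$ are the zeros of $\omega(x,\cdot)$ that lie in one face of $\Delta(Y)$ and satisfy at most one weak linear inequality. This gives (U2). The first half of (U3) holds by definition. It remains to prove (U1), and that $U_y$ is empty when $y$ is a vertex. If $U_y$ is not empty, then $y$ lies in some $\Delta(F_{r,i})$, so there are three cases.

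\medskip
\emph{Case 1: the support of $y$ meets a port $h_{r,i}$ and is not contained in it.} The only menus containing $h_{r,i}$ are $F_{r,i}$ and $F_{r,i+2}$, and their intersection is $h_{r,i}$. So $U_y$ lies in $\Delta(e)$ for a single port $e$. It is this whole segment if the corresponding vector $d(y)$ is zero, and has at most one point otherwise.

\medskip
\emph{Case 2: $y\in\Delta(h_{r,i})$.} Let $v=h_{r,i}[y]$. By (\ref{half}), the only candidates for $U_y$ are $e_{r,i}(v)$, with $\sigma>0$, and $e_{r,i+2}(Sv)$, with $\sigma<0$. Each exists only if its argument lies in the cone
\[
C=\{(\mu,\nu):\nu\geq0,\ \nu+k\mu\geq0\}
\]
spanned by the labels of the ports $e$. Suppose that the first candidate is in $U_y$. Then $v$ is a positive multiple of $(1,s)$ with $s\in\N$, or of $(-1,k)$. In the former case the second candidate is $e_{r,i+2}(s+1)$, which requires $\sigma\geq0$. In the latter case $Sv\notin C$. So $U_y$ has at most one point. If $y$ is a vertex, neither $v$ nor $Sv$ is in $C$, and $U_y$ is empty.

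\medskip
\emph{Case 3: $y\in\Delta(G_j)$ for some $j$.} We first describe $U_y\cap\Delta(E_{r,j})$. In a pair of the first kind we have $\sigma>0$, and $d_{r,i}(y)$ has a nonnegative first coordinate. Hence $x=e_{r,i}(s)$ with $s\in\N$. So every point of $U_y\cap\Delta(E_{r,j})$ has the form $x_j(ms+r,\iota)$ with $|\iota|\leq1$ and, by (\ref{rung}),
\[
A_2-sA_1+\iota\kappa_j(y)=0.
\]
If $A_1=0$, then $\kappa_j(y)=0$ and $A_2>0$, so there is no such point. If $A_1>0$, the bound $|\kappa_j(y)|\leq A_1/4$ shows that $s$ is determined by $y$. If $\kappa_j(y)\neq0$, then $\iota$ is determined too. If $\kappa_j(y)=0$, either all $\iota\in[-1,1]$ occur or none does. In each case $U_y\cap\Delta(E_{r,j})$ is convex.

For each $j$, a menu meets at most one of the sets $E_{r,j}$. This proves (U1) when $y$ belongs to only one of the sets $\Delta(G_j)$.

There remains the case $y\in\Delta(f_j)$, where $y$ belongs to both $\Delta(G_{j-1})$ and $\Delta(G_j)$. If $y$ is the vertex labeled $(0,1)$, then $A_1=0$ and $U_y$ is empty. Otherwise $y=f_j(\tau)$ for a real number $\tau\geq0$, and $\kappa_j(y)>0>\kappa_{j-1}(y)$. We use (\ref{ends}).
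\begin{itemize}
\item If $x_j(t,\iota)\in U_y$, then $\tau=t-\iota m\delta$. So $\tau$ is within $\eta/2$ of an integer. If $\tau$ is itself an integer, then $\iota=0$ and $\tau\notin Q$.
\item If $x_{j-1}(t,\iota)\in U_y$, with $t=ms+r$, then $\tau=T(t)+\iota\alpha_r\eta$. Either $|\iota|=1$, and the distance from $\tau$ to the nearest integer is $\alpha_r\eta\geq\eta$; or $\iota=0$ and $t\in Q$, and then $\tau\in Q\setminus\{0\}$.
\end{itemize}
These two possibilities exclude each other, which completes the proof of (U1). Since $0\in Q$, neither occurs for $\tau=0$, which completes the proof of (U3).
\end{proof}

\subsection{Proofs of the theorems}

A \emph{register machine} has finitely many states, and finitely many registers with values in $\N$. In each nonhalting state it does one of two things. It may add one to a register and move to a new state. Or it may test a register, subtract one if the register is positive, and move to a state that depends on the test. Register machines compute all partial recursive functions (Minsky 1967). We assume that the machine empties its registers before it enters its halting state $q_{\rm halt}$.

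Number the states $1,\dots,J-1$. Attach distinct primes $P_l$ to the registers, and let $P$ be their product. Code the configuration with state $q$ and register values $n_l$ by the positive integer
\[
t=JW+q,\qquad W=\prod_lP_l^{\,n_l}.
\]
Let $m=JP$. Writing $W=Ps+\rho$ with $0\leq\rho<P$, we have $t=ms+r$ with $r=J\rho+q$.

The residue $r$ determines the state, and it determines which registers are zero. In a nonhalting state it therefore determines the next state $q'$, and the factor $\xi\in\{P_l,1,1/P_l\}$ by which the next step multiplies $W$. For these residues set
\[
\alpha_r=\xi JP,\qquad\beta_r=\xi J\rho+q'.
\]
These are integers, because $\xi=1/P_l$ only when $P_l$ divides $\rho$. Set $\alpha_0=1$, and let $\beta_0$ be the code of the initial configuration. For all remaining residues set $\alpha_r=1$ and $\beta_r=0$.

The map (\ref{T}) then sends $0$ to the initial code, each nonhalting code to the next code, and the halting code $J+q_{\rm halt}$ to $0$. So the orbit of $0$ returns to $0$ if and only if the machine halts.

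\begin{proof}[Proof of Theorem \ref{main}]
Take a machine that halts on input $N$ exactly when $N\in H$, and let $D_N$ be the dataset of the corresponding scheme. The ports and menus depend only on $m$, so the number of observations and the bundles do not depend on $N$. Property (i) was proved in Section 3.1.

If $N\in H$, the orbit of $0$ returns to $0$. Then no set $Q$ can satisfy the conclusion of Lemma \ref{nec}, which proves (ii). If $N\notin H$, the orbit of $0$ satisfies the hypothesis of Lemma \ref{suf}, and Lemma \ref{ext} gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{uncomp}]
There are disjoint recursively enumerable sets $H_0$ and $H_1$ such that no recursive set contains $H_0$ and avoids $H_1$ (see Rogers 1967). Both are necessarily infinite. Fix computable enumerations of them without repetitions.

Let $[N]$ denote the configuration with a distinguished state, the value $N$ in the first register, and zero in the others. Take a machine that, from $[N]$, runs both enumerations from the beginning until $N$ appears. If $N$ appears in $H_1$, it halts. If $N$ appears in $H_0$, it moves to $[N']$, where $N'$ is the next element in the enumeration of $H_0$. Start it at $[N_0]$, where $N_0$ is the first element of that enumeration.

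This run never halts. By Lemmas \ref{suf} and \ref{ext}, the dataset has a strictly convex and monotone rationalization.

Now take any convex rationalization, and let $Q$ be as in Lemma \ref{nec}. The set $Q$ contains the orbit of $0$, hence the code of $[N]$ for every $N\in H_0$. It contains the code of $[N]$ for no $N\in H_1$, because the orbit of such a code reaches $0$. So $Q$ is not recursive. But membership of $t$ in $Q$ is decided by four comparisons between rational bundles that can be computed from $t$. The preference is therefore not computable.
\end{proof}

\section{Concluding remarks}

We close with three remarks on the scope of the results.

\bigskip

First, the construction cannot be made continuous as it stands. None of the datasets of Section 3.3 is rationalized, in the sense of (\ref{rat}), by a convex preference with closed graph. To see this, put $v=(0,1)$. Letting $s\to\infty$ in (\ref{int}) would give $e_{r,i-2}(v)\succeq h_{r,i-2}(v)$. Since $Sv=v$, two uses of Lemma \ref{mirror}(ii) would give $e_{r,i}(v)\succ f_j(v)$, contrary to Lemma \ref{mirror}(i). We do not know whether the problem stays undecidable when continuity is imposed.

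\bigskip

Second, the difficulty lies in asking that each observed choice be the only optimum, as strict convexity does. Our datasets satisfy (JOHN), so a continuous concave preference function makes every observed choice weakly optimal. They also satisfy the weak axiom, so no two observations conflict. What cannot be decided is whether the remaining indifferences can be resolved without losing convexity. The construction uses exact equalities in the data, and it says nothing about tests that allow measurement error.

\bigskip

Last, the number eleven comes from the degree of the polynomials in Section 3.1. With two goods the weak axiom implies the strong axiom (Rose 1958), so the problem is decidable by Theorem 0. It would be interesting to know whether three goods are already enough for undecidability.

\end{document}
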